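# Exact gain thresholds for a one-layer recurrent neural network for constrained pseudoconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the one-layer penalty network of Liu, Guo and Wang (2012) converges to an optimal solution. First, let the objective and constraint functions be locally Lipschitz and pseudoconvex on an open convex set, with each nonconvex constraint function negative somewhere. The existence of a Karush–Kuhn–Tucker point is necessary for convergence. It is also sufficient, for large gains, on any closed ball about that point inside the domain. Neither Slater's condition nor regularity is used. Second, a problem with convex constraints, a bounded feasible region and a regular objective that is pseudoconvex on $\mathbb R^n$ has a critical gain, possibly infinite. Below it some trajectory stays away from the feasible region, and above it all trajectories approach the optimal set. For smooth objectives and certain fractional and minimax objectives they converge to a single solution, with residual $o(1/t)$ if the constraints raise the optimal value. Examples on neighborhoods of boxes show that convergence to a point can fail at the critical gain, and even above it for other regular objectives. Third, for convex constraints and Lipschitz objectives that are pseudoconvex only on the feasible region, the best worst-case gains are found.

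**Keywords:** Recurrent neural networks; Pseudoconvex optimization; Differential inclusion; Exact penalty; Convergence

## 1. Introduction

Pseudoconvex programs occur in fractional programming, computer vision and portfolio selection. Many recurrent neural networks solve them by following the subgradient flow of the objective plus a nonsmooth penalty, as in the circuit of Forti, Nistri, and Quincampoix (2004). The designer must then choose the penalty gain.

For convex problems this choice is well understood. Any gain above a Lagrange multiplier makes the penalty exact (Bertsekas, 1975), and the flow of the convex penalized function converges (Bruck, 1975). For pseudoconvex problems the penalized function need not even be quasiconvex, so this reasoning is unavailable.

Hu and Wang (2006) applied the projection network to smooth pseudoconvex problems, and Guo, Liu, and Wang (2011) and Qin, Bian, and Xue (2013) treated linear equality constraints. Liu, Guo, and Wang (2012, Theorem 5) allowed both equalities and bounds. They proved convergence to an optimal solution given a strictly feasible point, a regular objective, an initial state in a prescribed ball, and gains above certain sufficient bounds.

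Later work admitted general convex or pseudoconvex constraints (Hosseini, Wang, & Hosseini, 2013; Li, Yan, & Wang, 2014) and modified the network to avoid tuning (Qin, Yang, Xue, & Song, 2017; Bian, Ma, Qin, & Xue, 2018; Xu, Chai, Qin, Wang, & Feng, 2020). Liu, Wang, and Qin (2022) handled quasiconvex constraints from feasible initial states. To our knowledge, the results for penalty networks with inequality constraints and infeasible initial states rely on Slater-type conditions and regularity, and none identifies the gain that a given nonconvex problem requires. Regularity has been removed for the subgradient flow of strongly quasiconvex functions (Matos Ascona et al., 2026), and convergence is known for subanalytic data (Forti, Nistri, & Quincampoix, 2006). Neither structure is assumed here.

This paper keeps the original network and proves three results.

- Theorem 1 replaces Slater's condition by the existence of a Karush–Kuhn–Tucker (KKT) point, which is necessary, and drops regularity.
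- Theorem 2 gives the critical gain of each problem with a regular objective, convex constraints and a bounded feasible region. Theorems 1 and 2 require pseudoconvexity on an open set containing the feasible region. They also give convergence rates when the constraints raise the optimal value.
- Theorem 3 requires pseudoconvexity only on the feasible region and gives the best threshold based on a Lipschitz constant, for convex constraints. It contains Theorem 5 of Liu et al. (2012). For simplex constraints it lowers their gains, which are at least $n^{3/2}l/2$, to $l$ and $\sqrt2\,l$, where $l$ is the Lipschitz constant.

Section 2 collects preliminaries, and Section 3 describes the problem and the model. The theorems are proved in Section 4. Section 5 gives examples showing their sharpness, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(y,r)$ for a closed ball, $d_E$ for the distance to a set $E$, and $a_+=\max\{a,0\}$.

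### 2.1. Nonsmooth analysis

The following facts are from Clarke (1983, Chapter 2). For a locally Lipschitz function $h$, the generalized gradient $\partial h(x)$ is the convex hull of the limits of gradients at nearby points. The map $\partial h$ is upper semicontinuous, with nonempty compact convex values. If $x$ minimizes $h$ over a closed convex set $E$, then $0\in\partial h(x)+N_E(x)$, where $N_E$ is the normal cone.

**Definition 1.** The function $h$ is *regular* at $x$ if, for every $d$, the directional derivative $h'(x;d)$ exists and equals $\max_{\xi\in\partial h(x)}\xi^Td$.

Convex functions and $C^1$ functions are regular. So are sums and finite maxima of regular functions, for which the usual subdifferential formulas are exact, and products of nonnegative regular functions. If $h$ is regular and $x(t)$ is absolutely continuous, then for almost all $t$,
$$\tfrac{d}{dt}h(x(t))=\xi^T\dot x(t)\quad\text{for all }\xi\in\partial h(x(t)).\tag{1}$$

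### 2.2. Pseudoconvex functions

**Definition 2** (Penot & Quang, 1997). The function $h$ is *pseudoconvex* on a convex set $E$ if $h(y)\ge h(x)$ whenever $x,y\in E$ and $\xi^T(y-x)\ge0$ for some $\xi\in\partial h(x)$.

Such a function has convex sublevel sets in $E$. Otherwise it would have a maximum on some segment $[x,y]$ at a point $z$ with $h(z)>\max\{h(x),h(y)\}$. Some $\xi\in\partial h(z)$ would then be orthogonal to the segment, contradicting the definition.

The next lemma shows that, away from its minimum value, a pseudoconvex function satisfies the subgradient inequality up to a constant factor. Part (iii) uses the inscribed-ball argument from quasiconvex subgradient methods (see Kiwiel, 2001).

**Lemma 1.** *Let $h$ be locally Lipschitz and pseudoconvex on an open convex set $X$.*

*(i) If $h(y)\le h(x)$, then $\xi^T(y-x)\le0$ for all $\xi\in\partial h(x)$.*

*Moreover, for compact $K\subset X$ and $\gamma>\inf_Xh$, there is $C>0$ such that for $x,y\in K$ and $\xi\in\partial h(x)$:*

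*(ii) $\xi^T(y-x)\le C\,(h(y)-h(x))_+$ if $h(y)\ge\gamma$;*

*(iii) $\xi^T(x-y)\ge (h(x)-h(y))/C$ if $h(x)\ge\max\{\gamma,h(y)\}$.*

**Proof.** (i) If $y$ is not a global minimizer, then $0\notin\partial h(y)$. So $y$ is a limit of points $y_k$ with $h(y_k)<h(x)$, and each satisfies $\xi^T(y_k-x)<0$.

If $y$ is a global minimizer, then $\nabla h(x')^T(y-x')\le0$ at every differentiability point $x'$, since either $h(x')>h(y)$ or $\nabla h(x')=0$. Take limits and convex combinations.

(ii) The set $K'=\{y\in K:h(y)\ge\gamma\}$ is compact and contains no stationary point. By separation, upper semicontinuity and a finite cover, there are $r,m>0$ with the following property. For each $y\in K'$, some unit vector $d$ satisfies $\zeta^Td\le-m$ for all $\zeta\in\partial h(w)$ and $w\in B(y,r)$. Shrink $r$ so that $K+B(0,2r)\subset X$, and let $l$ be a Lipschitz constant on this set.

Put $\delta=h(y)-h(x)$. By (i) we may assume $\delta>0$. If $\delta\le mr$, the mean value theorem shows that $z=y+(\delta/m)d$ has $h(z)\le h(x)$. Hence $\xi^T(y-x)\le\xi^T(y-z)\le l\delta/m$. If $\delta>mr$, then $\xi^T(y-x)\le l\,\mathrm{diam}(K)\,\delta/(mr)$.

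(iii) Put $\delta=h(x)-h(y)$ and $s=\min\{r,\delta/l\}$. Since $x\in K'$, we have $\|\xi\|\ge m$. The point $z=y+s\xi/\|\xi\|$ has $h(z)\le h(x)$, so (i) gives $\xi^T(x-y)\ge ms$. Because $\delta\le l\,\mathrm{diam}(K)$, the number $s$ is at least a fixed multiple of $\delta$. □

## 3. Problem formulation and model description

Let $f,g_1,\dots,g_k$ be locally Lipschitz on an open convex set $X\subset\mathbb R^n$. Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\le0,\quad j=1,\dots,k.\tag{2}$$
An affine equality is written as two inequalities. The feasible region $\mathcal S$ is assumed nonempty. The optimal value is $f^*$, and the optimal set is $\mathcal M$.

Define
$$p(x)=\sum_jg_j(x)_+,\qquad \Pi(x)=\sum_jH(g_j(x))\,\partial g_j(x),$$
where $H(a)$ is $\{0\}$, $[0,1]$ or $\{1\}$ for $a<0$, $a=0$ or $a>0$, respectively. The network with gain $\rho>0$ is
$$\epsilon\dot x\in-\partial f(x)-\rho\,\Pi(x).\tag{3}$$
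We rescale time so that $\epsilon=1$. Solutions are absolutely continuous curves in $X$ that satisfy (3) almost everywhere. They exist locally and can be continued while they remain in a compact subset of $X$ (Aubin & Cellina, 1984). They need not be unique, and we always take them maximally extended.

For the constraints $Ax=b$, $u\le x\le v$, put $\mathcal D(x)=\sum_i[(x_i-v_i)_++(u_i-x_i)_+]$. Scaling the $g_j$ gives
$$p(x)=\sigma\|Ax-b\|_1+\mu\mathcal D(x),\tag{4}$$
and (3) with $\rho=1$ is then exactly the network of Liu et al. (2012).

**Assumption 1.** Each $g_j$ is convex on $X$, or is pseudoconvex on $X$ and negative at some point of $X$.

**Assumption 2.** The objective $f$ is pseudoconvex on $X$.

Assumption 1 concerns each constraint separately, so $\mathcal S$ may have empty interior.

A point $z$ is an *equilibrium* at gain $\rho$ if $0\in\partial f(z)+\rho\Pi(z)$. The *KKT points* of (2) are the feasible points that are equilibria at some gain.

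If $f$ and the $g_j$ are regular, then $\Pi=\partial p$. In that case (1) shows that $\psi=f+\rho p$ satisfies
$$\tfrac{d}{dt}\psi(x(t))=-\|\dot x(t)\|^2.\tag{5}$$

## 4. Theoretical analysis

### 4.1. Basic inequalities

**Lemma 2.** *Under Assumption 1, for each compact $K\subset X$ there is $C>0$ such that, for $x\in K$, $y\in\mathcal S\cap K$, $\xi\in\Pi(x)$ and $\xi_0\in\Pi(y)$,*
$$\xi^T(x-y)\ge p(x)/C,\qquad \xi_0^T(x-y)\le Cp(x).$$
*If all $g_j$ are convex, one may take $C=1$.*

**Proof.** It suffices to treat one constraint $g$. For convex $g$, both claims are the subgradient inequality for $g_+$. Otherwise apply Lemma 1 with $\gamma=0$.

The first claim follows from part (iii) if $g(x)>0$ and from part (i) if $g(x)=0$. It is trivial if $g(x)<0$.

The second claim is trivial if $g(y)<0$. If $g(y)=0$, exchange $x$ and $y$, and use part (i) when $g(x)\le0$ and part (ii) when $g(x)>0$. □

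**Lemma 3.** *Let Assumptions 1 and 2 hold, let $y_0$ be a KKT point, and let $K\subset X$ be a compact set containing $y_0$. Then $y_0\in\mathcal M$. Moreover, there are $\rho_0>\theta\ge0$ and $c\ge0$ such that*
$$(f^*-f(x))_+\le\theta p(x),\tag{6}$$
$$(\eta+\rho\xi)^T(x-y)\ge p(x)+c\,(f(x)-f^*)_+\tag{7}$$
*for all $\rho\ge\rho_0$, $x\in K$, $y\in\mathcal M\cap K$, $\eta\in\partial f(x)$ and $\xi\in\Pi(x)$. If $f^*>\inf_Xf$, one may take $c>0$.*

**Proof.** Write $\eta_0=-\lambda\xi_0$ with $\eta_0\in\partial f(y_0)$, $\xi_0\in\Pi(y_0)$ and $\lambda>0$. For $x\in\mathcal S$, Lemma 2 gives $\eta_0^T(x-y_0)\ge0$. Hence $y_0$ is optimal.

If $f^*=\inf_Xf$, then (6) is trivial, and Lemma 1(i) gives $\eta^T(x-y)\ge0$. So (7) with $c=0$ follows from Lemma 2.

Otherwise apply Lemma 1 with $\gamma=f^*$, and let $C$ serve in both Lemmas 1 and 2. If $f(x)<f^*$, then
$$(f^*-f(x))/C\le\eta_0^T(y_0-x)=\lambda\xi_0^T(x-y_0)\le\lambda Cp(x).$$
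This is (6) with $\theta=\lambda C^2$. Parts (ii) and (iii) of Lemma 1 now give
$$\eta^T(x-y)\ge (f(x)-f^*)_+/C-C\theta p(x).$$
Adding $\rho\xi^T(x-y)\ge\rho p(x)/C$ proves (7) for large $\rho$. □

The next lemma is the Fejér argument used by Bruck (1975) for convex flows.

**Lemma 4.** *Let Assumption 1 hold and let $f$ be pseudoconvex on $\mathcal S$. Let a solution $x(t)$, $t\ge T$, lie in a compact set $K\subset X$ that meets $\mathcal M$. Suppose that*
$$(\eta+\rho\xi)^T(x(t)-y)\ge p(x(t))$$
*for all $t\ge T$, $y\in\mathcal M\cap K$, $\eta\in\partial f(x(t))$ and $\xi\in\Pi(x(t))$. Then $x(t)$ converges to a point of $\mathcal M$.*

**Proof.** Fix $y\in\mathcal M\cap K$. The distance $\|x(t)-y\|$ is nonincreasing, so $-\dot x^T(x-y)$ is nonnegative and integrable. Choose times $t_i\to\infty$ at which $-\dot x(t_i)=\eta_i+\rho\xi_i$ as in (3) and
$$(\eta_i+\rho\xi_i)^T(x(t_i)-y)\to0.$$
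Along a subsequence, $x(t_i)\to\bar x$ and $\eta_i\to\bar\eta\in\partial f(\bar x)$. The hypothesis gives $p(\bar x)=0$. Since $\xi_i^T(x(t_i)-y)\ge0$, we also have $\bar\eta^T(y-\bar x)\ge0$. Therefore $f(\bar x)\le f(y)$, so $\bar x\in\mathcal M\cap K$. The distance to $\bar x$ is then nonincreasing, and it tends to zero. □

### 4.2. Convergence analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If, for some gain, a solution converges to a feasible point, then that point is a KKT point.*

*(b) Let $y_0$ be a KKT point and let $B(y_0,r)\subset X$. There is $\rho_0$ such that, for $\rho\ge\rho_0$, every solution starting in $B(y_0,r)$ stays there and converges to an optimal solution.*

*(c) If in addition $f^*>\inf_Xf$, the residual $\mathcal E(t)=|f(x(t))-f^*|+p(x(t))$ of each solution in (b) is integrable on $[0,\infty)$. If $f$ and the $g_j$ are also regular on $X$, then $\mathcal E(t)=o(1/t)$.*

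**Proof.** (a) Let $x(t)\to\bar x$. By upper semicontinuity, the average $x(t)-x(t+1)$ of $-\dot x$ eventually lies in any given convex neighborhood of $\partial f(\bar x)+\rho\Pi(\bar x)$. This average tends to zero, so $\bar x$ is an equilibrium.

(b) Apply Lemma 3 on a slightly larger ball $K\subset X$ centered at $y_0$. By (7), $\|x(t)-y_0\|$ is nonincreasing. The solution is therefore global and stays in $B(y_0,r)$, and Lemma 4 applies.

(c) Integrating (7) along the solution gives
$$\int_0^\infty\big[p+c(f-f^*)_+\big]\,dt\le r^2/2.$$
Together with (6), this shows that $\mathcal E$ is integrable. Also by (6),
$$(f-f^*)_++(\rho-\theta)p\ \le\ \psi-f^*\ \le\ (f-f^*)_++\rho p.$$
Thus $\psi(x(t))-f^*$ is bounded above and below by positive multiples of $\mathcal E(t)$. In the regular case it is nonincreasing by (5), and a nonnegative nonincreasing integrable function is $o(1/t)$. □

**Remark 1.** Suppose also that $X=\mathbb R^n$, $f$ is globally Lipschitz, the $g_j$ are convex, $\mathcal S$ is bounded, and a KKT point exists. Outside a large ball, $p(x)$ is at least a fixed multiple of $\|x-y\|$ for all $y\in\mathcal M$. Hence (7) with $c=0$ holds on all of $\mathbb R^n$ for a single $\rho_0$.

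The proof of Lemma 4 allows the gain to vary with time, and $\|x(t)-y\|$ grows at most linearly before the gain reaches $\rho_0$. Consequently the choice $\rho(t)=1+t$ gives convergence from every initial state without tuning.

### 4.3. The critical gain

In this subsection the $g_j$ are convex on $\mathbb R^n$, $\mathcal S$ is bounded, and
$$X=\{x:p(x)<R\},\qquad 0<R\le\infty.$$
All sublevel sets of $p$ are then compact. Finite $R$ accommodates objectives that are pseudoconvex only near $\mathcal S$.

**Definition 3.** The *critical gain* $\rho^*\in[0,\infty]$ is the supremum of the gains at which (3) has an equilibrium in $X\setminus\mathcal S$. It is $0$ if there is no such gain.

**Definition 4.** For $y\in\mathcal M$, let $\chi(y)$ be the infimum of the numbers $c\ge1$ such that
$$\eta^T(y-x)\le c\,(f(y)-f(x))_+$$
for all $x$ in some neighborhood of $y$ and all $\eta\in\partial f(x)$. Put $\chi=\sup_{y\in\mathcal M}\chi(y)$.

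Under Assumption 2, Lemma 1(i) and (ii) show that $\chi<\infty$.

**Lemma 5.** *In each of the following cases, $f$ is regular and pseudoconvex on $X$, and $\chi=1$.*

*(i) $f=w_1/w_2$, where $w_1,w_2$ are locally Lipschitz, $w_2>0$, and $w_1-\gamma w_2$ is convex for every value $\gamma$ of $f$.*

*(ii) $f=\max_{a\in T}\varphi_a$, where $T$ is a compact metric space, $\varphi_a(x)$ and $\nabla\varphi_a(x)$ are jointly continuous, and each $\varphi_a$ is pseudoconvex on $X$.*

Case (i) includes convex functions, convex-over-affine ratios, and the portfolio objective of Liu et al. (2012) where it is negative. Case (ii) includes all $C^1$ pseudoconvex functions.

**Proof.** (i) Fix $x$ and put $h=w_1-f(x)w_2$. This function is convex and vanishes at $x$, and $f-f(x)=h/w_2$. The quotient rule gives $\partial f(x)\subset\partial h(x)/w_2(x)$, while $f'(x;d)=h'(x;d)/w_2(x)$. Hence $f$ is regular, and
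$$\eta^T(y-x)\le\frac{w_2(y)}{w_2(x)}\,(f(y)-f(x)).$$
The other two claims follow from this inequality.

(ii) The function $f$ is regular, and $\partial f(x)$ is the convex hull of the active gradients (Clarke, 1983, Theorem 2.8.2). Pseudoconvexity follows.

Suppose that $\chi(y)>c>1$. Then there are $x_i\to y$ and indices $a_i\to a$, with $a_i$ active at $x_i$, such that
$$\nabla\varphi_{a_i}(x_i)^T(y-x_i)>c\,(\delta_i)_+,\qquad \delta_i=f(y)-f(x_i).\tag{8}$$
By Lemma 1(i), $\varphi_{a_i}(y)>\varphi_{a_i}(x_i)$, so $\delta_i>0$. The index $a$ is active at $y$. The gradient $q=\nabla\varphi_a(y)$ is nonzero, since otherwise $f\ge\varphi_a\ge f(y)$ on $X$.

Fix $c'\in(1,c)$ and put $z_i=y-c'\delta_iq/\|q\|^2$. For large $i$,
$$\varphi_{a_i}(z_i)\le f(y)-c'\delta_i+o(\delta_i)\le f(x_i)=\varphi_{a_i}(x_i).$$
By Lemma 1(i), the left side of (8) is at most $\nabla\varphi_{a_i}(x_i)^T(y-z_i)=(c'+o(1))\delta_i$. This contradicts (8). □

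**Theorem 2.** *In the setting of this subsection, let $f$ be regular and pseudoconvex on $X$.*

*(a) If $\rho<\rho^*$, then $p$ is bounded away from zero along some solution.*

*(b) Let $\rho>\rho^*$, and let the initial state satisfy*
$$f(x_0)+\rho p(x_0)<f^*+(\rho-\rho^*)R,\tag{9}$$
*which is no restriction when $R=\infty$. Then every solution is global and $d_{\mathcal M}(x(t))\to0$.*

*(c) If $\rho>\chi\rho^*$, each solution in (b) converges to an optimal solution. If also $f^*>\inf_Xf$, then $\mathcal E(t)=o(1/t)$.*

*In particular, for the objectives of Lemma 5 and $R=\infty$, global convergence to an optimal solution holds for every $\rho>\rho^*$ and fails for every $\rho<\rho^*$.*

**Proof.** (a) There are $\rho_1>\rho$, $z\in X\setminus\mathcal S$, $\eta\in\partial f(z)$ and $\xi\in\partial p(z)$ with $\eta+\rho_1\xi=0$. Put $r=p(z)>0$. If $p(x)=r$, then $\xi^T(x-z)\le0$, so $\eta^T(x-z)\ge0$ and $f(x)\ge f(z)$. Thus $\psi\ge\psi(z)$ on $\{p=r\}$.

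If $z$ is an equilibrium at gain $\rho$, take the constant solution. Otherwise regularity gives a direction $d$ with
$$f'(z;d)+\rho p'(z;d)<0\le f'(z;d)+\rho_1p'(z;d).$$
Hence $p'(z;d)>0$. For small $s>0$, the point $x_0=z+sd$ has $p(x_0)>r$ and $\psi(x_0)<\psi(z)$. By (5), no solution from $x_0$ meets $\{p=r\}$.

(b) We first prove that
$$f+\rho^*p\ge f^*\quad\text{on }X.\tag{10}$$
Otherwise $f(x)+\theta p(x)<f^*$ for some $\theta>\rho^*$ and $x\in X$. Put $r=p(x)>0$, and let $z$ minimize $f+\theta p$ on the compact set $\{p\le r\}$. The minimum is below $f^*$, so $z\notin\mathcal S$.

Since $\min p<r$, the normal cone of $\{p\le r\}$ at $z$ is contained in $\mathbb R_+\partial p(z)$. Hence $0\in\partial f(z)+(\theta+\nu)\partial p(z)$ for some $\nu\ge0$. This contradicts Definition 3 and proves (10).

By (5), (9) and (10),
$$(\rho-\rho^*)\,p(x(t))\le\psi(x(t))-f^*\le\psi(x_0)-f^*<(\rho-\rho^*)R.\tag{11}$$
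So the solution stays in a compact subset of $X$, and $\int_0^\infty\|\dot x\|^2dt<\infty$.

Choose $t_i\to\infty$ at which (3) holds, with $\dot x(t_i)\to0$ and $x(t_i)\to y$. Then $y$ is an equilibrium. It is feasible because $\rho>\rho^*$, and so it is optimal by Lemma 3. Therefore $\psi(x(t))\downarrow f^*$. By (11), every cluster point is feasible and has value $f^*$.

(c) Let $y$ be the cluster point just found, and choose $c>\chi$ with $c\rho^*<\rho$. On a small ball about $y$, Definition 4, Lemma 2 and (10) give
$$(\eta+\rho\xi)^T(x-y)\ge(\rho-c\rho^*)\,p(x)\ge0.\tag{12}$$
The solution enters every smaller ball about $y$, and by (12) it cannot leave. Hence $x(t)\to y$.

If $f^*>\inf_Xf$, Lemma 1(iii) allows a positive multiple of $(f(x)-f^*)_+$ to be added to the middle term of (12). The proof of Theorem 1(c) then applies with $\theta=\rho^*$. □

**Remark 2.** If $\rho^*<\infty$, then (10) shows that every optimal solution is a KKT point. Conversely, suppose that a KKT point exists, $R<\infty$, and $f$ is locally Lipschitz and pseudoconvex on an open convex set containing the closure of $X$. Then (7) shows that $\rho^*<\infty$.

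### 4.4. Finite-time feasibility and worst-case gains

Now let $X=\mathbb R^n$ and let the $g_j$ be convex. The region $\mathcal S\ne\mathbb R^n$ may be unbounded. Define the error-bound constant
$$\kappa=\inf_{x\notin\mathcal S}p(x)/d_{\mathcal S}(x).$$
The threshold below is the classical one for exact penalization (Clarke, 1983, Proposition 2.4.3), and the reaching argument follows Forti et al. (2004).

**Theorem 3.** *(a) Let $f$ be pseudoconvex on $\mathcal S$, let $\mathcal M\ne\emptyset$, and let $\rho\kappa>l$. Let $x(t)$, $t\ge0$, be a solution along which $\partial f(x(t))\subset B(0,l)$. Then $x(t)\in\mathcal S$ for all*
$$t\ge d_{\mathcal S}(x_0)/(\rho\kappa-l).$$
*Moreover, $x(t)$ either converges to an optimal solution or lies in $\mathcal M$ from some time on. If $f$ is regular at the points of $\mathcal M$, it converges in both cases.*

*(b) If $\rho\kappa<l$, there are a linear objective with $\|\nabla f\|=l$ and $\mathcal M\neq\emptyset$, and an initial state from which no solution has a feasible cluster point.*

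**Proof.** (a) Let $x\notin\mathcal S$ have projection $y$ on $\mathcal S$. For almost all such times,
$$\tfrac{d}{dt}d_{\mathcal S}(x)=-\frac{(\eta+\rho\xi)^T(x-y)}{d_{\mathcal S}(x)}\le l-\frac{\rho p(x)}{d_{\mathcal S}(x)}\le l-\rho\kappa.$$
This proves the first claim.

For $x\in\mathcal S\setminus\mathcal M$ and $y\in\mathcal M$, pseudoconvexity gives $\eta^T(x-y)>0$, while $\xi^T(x-y)\ge0$. If the solution never meets $\mathcal M$ after becoming feasible, it is therefore bounded, and Lemma 4 applies.

If $x(t_1)\in\mathcal M$, the same inequalities show that the distance to the closed convex set $\mathcal M$ is nonincreasing. So the solution stays in $\mathcal M$. Under regularity, $\eta^T(y-x)\le f'(x;y-x)=0$ for $x,y\in\mathcal M$. Taking $y=x(t_1)$ shows that the solution is then constant.

(b) Choose $x_0$ with $\rho p(x_0)<l\,d_{\mathcal S}(x_0)$, and let $y$ be its projection on $\mathcal S$. Put $f(x)=-l(x_0-y)^Tx/\|x_0-y\|$. Then $y$ is optimal and $\psi(x_0)<f^*$. Since $\psi\ge f^*$ on $\mathcal S$, the claim follows from (5). □

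**Remark 3.** Theorem 3(a) contains Theorem 5 of Liu et al. (2012). Their hypotheses provide a feasible point $\hat x$ with $[u,v]\subset B(\hat x,r)$ and $\omega=\min_i\{v_i-\hat x_i,\hat x_i-u_i\}>0$. Their gains satisfy
$$\mu>rl/\omega,\qquad\sigma>(l+\sqrt n\mu)/\sqrt{\lambda_{\min}(AA^T)}.$$
By their Theorem 1, the solution stays in $B(\hat x,r)$, where the bound $l$ holds.

It remains to check that $\kappa>l$ for (4). Choose $l'>l$ satisfying the same two inequalities, and let $x'$ be the projection of $x$ on $\{Ax=b\}$. If $x'\notin[u,v]$, the segment from $\hat x$ to $x'$ leaves the box at a point $y\in\mathcal S$, with $x'-y=s(y-\hat x)$. Then $\mathcal D(x')\ge s\omega$ and $\|x'-y\|\le sr$. In all cases, therefore, $d_{\mathcal S}(x')\le r\mathcal D(x')/\omega$. Since $\mathcal D$ is $\sqrt n$-Lipschitz,
$$l'd_{\mathcal S}(x)\le l'\|x-x'\|+\mu\mathcal D(x')\le(l'+\sqrt n\mu)\|x-x'\|+\mu\mathcal D(x)\le p(x).$$

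For (4), the best gains that are uniform in $b$ have a closed form. Let $A$ have rank $m<n$ and columns $a_j$, and let $u<v$ be finite. With $J$ ranging over the index sets of invertible $m\times m$ submatrices $A_J$, put
$$\alpha=\max_{J,\,i}\|A_J^{-1}e_i\|,\qquad\beta=\max_{J,\,j\notin J}\sqrt{1+\|A_J^{-1}a_j\|^2}.$$
Such constants are familiar from Hoffman bounds (Güler, Hoffman, & Rothblum, 1995) and circuit imbalance measures (Ekbatani, Natura, & Végh, 2022).

**Corollary 1.** *For (4) with $\rho=1$, if $\sigma>l\alpha$ and $\mu>l\beta$, then $\kappa>l$ for every $b$ with $\mathcal S\ne\emptyset$. If $\sigma<l\alpha$ or $\mu<l\beta$, then $\kappa<l$ for some such $b$.*

**Proof.** Let $x\notin\mathcal S$ have projection $y$, and put $w=(x-y)/\|x-y\|$. By polyhedrality, $w=A^T\lambda+\nu$ with $\nu\in N_{[u,v]}(y)$. Choose such a representation in which $\nu$ has the most zeros.

The columns $a_j$ with $\nu_j=0$ span $\mathbb R^m$. Otherwise we could move $\lambda$ orthogonally to them until one more component of $\nu$ vanishes, without changing any sign. Thus $\nu_J=0$ for some $J$, and $\lambda=A_J^{-T}w_J$. It follows that $\|\lambda\|_\infty\le\alpha$ and $\|\nu\|_\infty\le\beta$. Therefore
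$$d_{\mathcal S}(x)=\lambda^T(Ax-b)+\nu^T(x-y)\le\alpha\|Ax-b\|_1+\beta\mathcal D(x),$$
which proves the first claim.

For the converse, take $J,i$ attaining $\alpha$ and set $w_J=A_J^{-1}e_i$, or take $J,j$ attaining $\beta$ and set $w_J=-A_J^{-1}a_j$, $w_j=1$. All other components of $w$ are zero. Put $\nu=w-A^TA_J^{-T}w_J$.

Choose $y$ with its $J$-coordinates strictly between their bounds. Put each other coordinate at its upper bound if the corresponding component of $\nu$ is positive, and at its lower bound otherwise. For $b=Ay$ we have $w\in N_{\mathcal S}(y)$, so $d_{\mathcal S}(y+sw)=s\|w\|$.

For small $s>0$, the first choice gives $p(y+sw)=\sigma s$ and $\|w\|=\alpha$. In the second, $\nu_j=\beta^2>0$, so $p(y+sw)=\mu s$ and $\|w\|=\beta$. Hence $\kappa\le\sigma/\alpha$ or $\kappa\le\mu/\beta$, respectively. □

## 5. Illustrative examples

**Example 1 (portfolio constraints).** For $\sum_ix_i=1$, $0\le x\le1$ and $n\ge2$, we have $\alpha=1$ and $\beta=\sqrt2$. So $\sigma>l$ and $\mu>\sqrt2\,l$ suffice in every dimension. In Remark 3, $\omega\le1/n$ and $r\ge\sqrt n/2$, so the earlier conditions force $\sigma>\mu>n^{3/2}l/2$.

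**Example 2 (no Slater point and no error bound).** Minimize $\arctan(x_1^2+x_3+1)$ subject to $x_1^2\le0$, $|x_2|\le1$ and $0\le x_3\le1$. Here $\kappa=0$.

The infeasible equilibria have $x_1=0$, $x_3<0$ and $\rho=1/(1+(x_3+1)^2)$. Thus $\rho^*=1$ for $R=\infty$. Theorem 2 gives global convergence with residual $o(1/t)$ for every $\rho>1$. The least Lagrange multiplier is only $1/2$, so the rule for convex problems would give the wrong threshold.

**Example 3 (the rate).** Let $f=x_2+|x_1|^q$ on $[-1,1]\times[0,1]$, with $q>2$, $p=\mathcal D$ and $\rho>1$. The solution from $(1,0)$ has residual of order $t^{-q/(q-2)}$. So the exponent in $o(1/t)$ cannot be increased.

The condition $f^*>\inf_Xf$ is also needed. On $[-1,1]$, take an even $C^1$ function with $f(0)=0$ and $0<f'(x)\le x$ for $x>0$. Let $f'(x)=x$ on the left half of each interval $[2^{-j-1},2^{-j}]$. Make $f'$ so small on part of the right half that crossing it takes at least a prescribed time $T_j$. The solution from $1$ then has $f(x(t))\ge4^{-j}/8$ for $t\le T_j$, so convergence can be arbitrarily slow.

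The last two examples show that the condition $\rho>\chi\rho^*$ can be weakened neither to $\rho\ge\chi\rho^*$ nor to $\rho>\rho^*$, even when there is no infeasible equilibrium. They draw on the winding valleys of Absil, Mahony, and Andrews (2005) and the level-set constructions of Bolte and Pauwels (2022).

**Example 4 (a smooth objective at the critical gain).** Let $x=(s,z)$, $\mathcal S=[-2,2]\times[0,1]$ and $p=\mathcal D$, and let $R$ be small. For $\tau=-z>0$, put
$$a=e^{-1/\tau},\quad h=\sin(1/\tau),\quad y=s-h,\quad\varphi=a\,(y^2+\tau^6).$$
Put $\varphi=0$ for $z\ge0$, and let $f=z+\varphi$. This function is $C^\infty$.

For bounded $s$ and $\tau\downarrow0$, we have $f_z=1+o(1)$ and
$$f_{ss}f_z^2-2f_{sz}f_sf_z+f_{zz}f_s^2=2a\,(1+o(1))>0.$$
The level curves are therefore concave graphs over $s$. So $f$ is quasiconvex on $X$ with nonvanishing gradient, and hence pseudoconvex.

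The infeasible equilibria are given by $y=0$ and $\rho=1-(a\tau^6)'$, where primes denote $\tau$-derivatives. Thus $\rho^*=1$, and there is no infeasible equilibrium at $\rho=1$.

Take $\rho=1$, and start at $y=0$ with $\tau=\tau_0$ small. While $\tau>0$ and $|s|<2$, the network is the gradient flow of $\varphi$. With $Q=\tau^{-2}(y^2+\tau^6)+6\tau^5$, it reads
$$\dot\tau=-a\,(Q-2yh'),\qquad\dot y=a\,\big[-2y(1+h'^2)+h'Q\big].$$
Since $\varphi$ decreases, $\tau\le\tau_0$. On $|y|=\tau^3$ we have $Q\le3\tau^4$, and so
$$\tfrac{d}{dt}(|y|-\tau^3)\le a\,(1+h'^2)\big(-2\tau^3+\tfrac32\tau^4+3\tau^5+9\tau^6\big)<0.$$
Hence $|y|\le\tau^3$ throughout.

The smooth field $\nabla\varphi$ vanishes on $\tau=0$, so $\tau$ stays positive. Since $\varphi$ has no critical point with $\tau>0$, we have $\tau\to0$. Therefore $s=\sin(1/\tau)+O(\tau^3)$ accumulates at every point of $[-1,1]$, and the solution does not converge.

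**Example 5 (a regular objective above the critical gain).** Let $x=(s,r,z)$. For $j\ge9$, put $r_j=2^{-j}$ and $\delta_j=2^{-j^2}$. Take
$$\mathcal S=[-1,1]\times[0,r_9]\times[0,1],\qquad p=\mathcal D,\qquad R=r_9.$$
Let $e(r)=\exp(-1/r)$ for $r>0$ and $q(\gamma)=\gamma^2\cos(\pi\log_2|\gamma|)$ for $\gamma<0$, both extended by zero. For $|s|<2$, $r<2r_9$ and $\gamma\ge-r_9$, define
$$W_j=\tfrac32\,(\delta_j+\min\{\gamma,0\})_+\,(r/r_j-1)_+,\qquad W=\max_{j\ge9}W_j,$$
$$Z(s,r,\gamma)=\min\{2\gamma,\gamma/4\}-q(\gamma)s-e(r)-W.$$

*The objective.* Suppose that $W_j>0$ and $r>2.1r_j$. Then $j>9$, $\delta_{j-1}/\delta_j>22$ and $r/r_{j-1}-1\ge(r/r_j-1)/22$, so $W_{j-1}>W_j$. Thus a positive maximum is attained only at indices with $r_j<r\le2.1r_j$.

Also $|q'(\gamma)s|<0.05$. Hence $Z$ is Lipschitz, and its $\gamma$-slope lies in $[0.3,2.05]$ for $\gamma<0$ and equals $1/4$ for $\gamma>0$. Since $Z(s,r,-r_9)<-R$, the equation $z=Z(s,r,f(x))$ defines a Lipschitz function $f$ on $X$.

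The function $-Z$ is regular, by three cases.

- Where $\gamma\ne0$, only finitely many $W_j$ matter locally, and the rules of Section 2.1 apply. The only exception is $r=0$, $\gamma>0$, and near such points $-Z$ is convex.
- Where $\gamma=0$ and $r\ne0$, the function $Z$ is locally the minimum of its two one-sided formulas, continued across $\gamma=0$ with the active indices. This holds because $0.3>1/4$.
- Where $r=\gamma=0$, the limiting gradients of $Z$ lie in $\{0\}^2\times[1/4,2]$, and $Z'(\cdot\,;d)=\min\{2d_3,d_3/4\}$.

The epigraph of $f$ is $\{z-Z\le0\}$, a sublevel set of a regular function without stationary points. By Clarke (1983, Theorems 2.4.7 and 2.4.9), $f$ is regular and
$$\partial f(x)=\{(-\zeta_1,-\zeta_2,1)/\zeta_3:\ \zeta\in\partial Z(s,r,f(x))\}.$$
Its sublevel sets are convex because $Z$ is concave in $(s,r)$. If $f(y)<f(x)$, regularity gives $\eta^T(y'-x)\le0$ for all $y'$ near $y$. Since $\eta\ne0$, this forces $\eta^T(y-x)<0$. So $f$ is pseudoconvex, with $f^*=0$ and $\mathcal M=[-1,1]\times\{0\}^2$.

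*The critical gain.* The second and third components of (3) show that an equilibrium has $r=0$ and $z\le0$. If $z=0$, the first component makes it feasible. If $z<0$, then $W$ vanishes nearby and $\rho=1/\zeta_3\le1/1.95$. Hence $\rho^*<0.52$.

*Nonconvergence.* Take $\rho=1$ and $x_0=(0,r_0,0)$, with $r_0>0$ so small that (9) holds. Theorem 2(b) gives $d_{\mathcal M}(x(t))\to0$, and $E=\int_0^\infty\|\dot x\|^2dt$ is finite. Since $-Cr\le\dot r\le0$ for some constant $C$, the coordinate $r$ stays positive and decreases to zero.

Suppose that $s(t)\to\bar s$. Take large even $j$ if $\bar s\ge0$, and large odd $j$ otherwise. Let $I_j$ be the time interval on which $1.8r_j\le r\le1.9r_j$. These intervals move to infinity, and $W=W_j$ on $I_j$. Almost everywhere on $I_j$, one of the following holds.

- If $f>-\delta_j$, then $\zeta_3\le0.85$, so $\dot z<-0.17$.
- If $f<-\delta_j$, then $z<0$ and $\zeta_3\ge1.95$, so $\dot z>0.4$.
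- If $f=-\delta_j$, then $q(f)=(-1)^j\delta_j^2$. By the choice of parity, the penalty does not oppose this force, so $|\dot s|\ge\delta_j^2/3$.

Consequently $|I_j|\le9E\delta_j^{-4}$, and the first case lasts at most $35E$ in total. Moreover, $|\dot r|\le4e'(2r_j)$ in the last two cases, and $|\dot r|\le4e'(2r_j)+6\delta_j/r_j$ in the first. Integrating over $I_j$ gives
$$0.1\,r_j\le36E\,e'(2r_j)\,\delta_j^{-4}+210E\,\delta_j/r_j.$$
The right side is $o(r_j)$, which is a contradiction. Hence no solution from $x_0$ converges.

## 6. Conclusions

Under Assumptions 1 and 2, the one-layer penalty network needs only a KKT point and a large gain to converge from any closed ball about that point in the domain. For regular objectives with convex constraints and a bounded feasible region, the critical gain separates failure from convergence to the optimal set, subject to (9). For the objectives of Lemma 5, it is also the threshold for convergence to a single solution. Examples 4 and 5 show that this last statement extends neither to the critical gain itself nor to all regular objectives. When only a Lipschitz constant is known, Theorem 3 and Corollary 1 give the best gains, apart from boundary values.
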